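\documentclass[conference,onecolumn,10pt]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Tp}{\Theta_{\mathrm{p}}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Sharp Lower Bounds on the Weighted Sum of MMSEs\\ via Codes and Sphere Packings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The smallest weighted sum of minimum mean-squared errors over a Kullback--Leibler ball of input distributions is determined at high resolution, for any number of additive Gaussian noise channels with arbitrary covariance matrices. Uniformly in the dimension, the gain over Gaussian inputs is shown to be a partition function of codes for the compound channel. In fixed dimension, the minimizers are asymptotically Gaussian mixtures centered on optimal packings. For white noise and a broad reference distribution, the sharp constant is given by the sphere packing density, and is therefore explicit in dimensions 1, 2, 3, 8 and 24. In particular, the Gaussian lower bound stated in earlier work can fail by an unbounded factor. At large radii, that bound is shown to be exact if the multicast beamforming SNR of the channels is below one, and false if it is above one. Finally, below an explicit error level, a matrix program gives a bound that holds in every dimension and is tight for long blocks, without any degradedness assumption.
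\end{abstract}

\section{Introduction}

Lower bounds on the minimum mean-squared error (MMSE) usually require a smooth prior. Fau{\ss}, Dytso, Zoubir and Poor \cite{SSP,TSP} proposed to require only that the prior lie in a Kullback--Leibler (KL) ball around a Gaussian distribution, and to optimize the MMSE over this ball. Together with Kyatsandra \cite{Source}, they extended the approach to a weighted sum of MMSEs of several channels, which measures the performance of a network of sensors. Their theorem states that the maximum and the minimum are both attained by Gaussian inputs.

For the maximum, this follows from a saddle point argument. The minimum, however, is taken over both the input and the estimators, and the matrix equations in \cite{Source} only describe a stationary point. A valid lower bound follows from \cite{Joint}, where the ball is placed around the joint distribution of input and output, but this enlarges the feasible set. The question raised in \cite{SSP,TSP,Source} thus remains: how small can the MMSEs be, and which inputs make them smallest?

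This paper answers the question when the errors are small compared with the noise, for arbitrary noise covariances. Theorem~\ref{thm:value} reduces the problem to channel coding, with an error term that is uniform in the dimension. In fixed dimension, this gives the asymptotic value and the shape of the minimizers in terms of packings (Corollary~\ref{cor:packing}). Theorem~\ref{thm:gauss} decides when a Gaussian input is exactly optimal at large radii. Theorem~\ref{thm:block} gives the exact limit for long blocks.

The problem resembles Witsenhausen's counterexample \cite{Wits}, in which the distance to the Gaussian is a transport cost \cite{WuVerdu}. There, lattice strategies are known to be optimal within a constant factor in every dimension \cite{GPS}. Here the constant itself is identified, and the converse covers all inputs. Superposition codes are known to minimize an MMSE under a rate constraint \cite{BustinShamai}, and the inputs constructed below are of this type. Long blocks are related to source coding for decoders with different side information \cite{HB}. For vector Gaussian sources without degradedness, Unal and Wagner \cite{UW} solved several cases with two decoders, including trace constraints at low distortion. The enhanced channel in the proof of Theorem~\ref{thm:block} is borrowed from that line of work and from \cite{WSS}.

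Section~\ref{sec:problem} introduces the problem and the notation. The results are stated and proved in Section~\ref{sec:result}, and evaluated for two sensor networks in Section~\ref{sec:app}. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

An input $X\in\mathbb{R}^K$ with distribution $P$ is observed through $J$ channels $Y_j=X+N_j$, where $N_j\sim\cN(0,\Sigma_j)$ is independent of $X$. The reference distribution is $P_0=\cN(0,\Sigma_0)$; a nonzero mean can be removed by a shift. The matrices $\Sigma_0,\dots,\Sigma_J$ are positive definite and otherwise arbitrary. For positive weights with $\sum_j\lambda_j=1$, let
\[
m(P)\coloneqq\frac1K\sum_{j=1}^J\lambda_j\mmse_j(P),\qquad \mmse_j(P)\coloneqq E\bigl\|X-E[X|Y_j]\bigr\|^2 .
\]
The best possible lower bound and its inverse are
\begin{align}
\delta^\dagger(\varepsilon)&\coloneqq\inf\{m(P):\KL{P}{P_0}\le\varepsilon\},\label{eq:problem}\\
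\varepsilon^\dagger(\delta)&\coloneqq\inf\{\KL{P}{P_0}:m(P)\le\delta\}.
\end{align}

Logarithms are natural, $Q$ is the standard Gaussian tail function, and $h_{\mathrm b}$ is the binary entropy function. The Euclidean norm is $\|x\|$, and $\|x\|_j^2\coloneqq x^\T\Sigma_j^{-1}x$ for $j=0,\dots,J$. Unless stated otherwise, $j$ ranges over $1,\dots,J$. Let $\sigma^2$ be the smallest eigenvalue of any of $\Sigma_0,\dots,\Sigma_J$, let $\lmin$ be the smallest weight, and put
\[
\kappa\coloneqq\frac{\max_j\tr\Sigma_j}{K\sigma^2\lmin},\qquad\text{so that}\quad \kappa\ge\frac1{\lmin}\ge J .
\]

For a Gaussian input $\cN_C\coloneqq\cN(0,C)$, define
\[
W_j\coloneqq\Sigma_j(C+\Sigma_j)^{-1},\qquad M_j\coloneqq(C^{-1}+\Sigma_j^{-1})^{-1}=W_jC,
\]
so that $\mmse_j(\cN_C)=\tr M_j$. A best Gaussian input in a ball of radius $\varepsilon>0$ is centered. By the Lagrange multiplier rule, it satisfies
\begin{equation}
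\label{eq:gauss}
C^{-1}=\Sigma_0^{-1}+\alpha\sum_j\lambda_jW_j^\T W_j,\qquad \KL{\cN_C}{P_0}=\varepsilon
\end{equation}
for some $\alpha>0$. Up to the sign of $\alpha$, these are the equations of \cite{Source}.

Finally, the weight of a countable set $\cU\subset\mathbb{R}^K$ is
\[
\theta(\cU)\coloneqq\sum_{u\in\cU}e^{-\|u\|_0^2/2}.
\]
Let $r>0$. The set is \emph{$r$-reliable} if each of its finite subsets, used as a code, can be decoded on each of the $J$ channels with maximal error probability at most $Q(r)$. Decoders may be randomized. The set is an \emph{$r$-packing} if $\|u-u'\|_j\ge2r$ for all distinct $u,u'\in\cU$ and all $j$. The suprema of $\theta(\cU)$ over $r$-reliable sets and over $r$-packings are denoted by $\Theta(r)$ and $\Tp(r)$, respectively.

\section{Main Results}
\label{sec:result}

\begin{theorem}
\label{thm:value}
There is a universal constant $c$ with the following property. If $\ell\coloneqq\log(\sigma^2/\delta)\ge c\log(2\kappa)$, then
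\begin{equation}
\label{eq:value}
\bigl|\varepsilon^\dagger(\delta)-F(\delta)\bigr|\le cK\,\frac{\log(\kappa\ell)}{\ell},\qquad\text{where}\quad
F(\delta)\coloneqq\frac12\log\det\frac{\Sigma_0}{e\delta}-\log\Theta\bigl(\sqrt{2\ell}\bigr).
\end{equation}
\end{theorem}

The first term of $F$ is essentially the radius needed by the input $\cN(0,\delta I)$. The second is the saving obtained by placing copies of this input on the points of a code. In terms of the MMSE, the saving is a factor $\Theta^{2/K}$, with a relative error that does not depend on $K$. In fixed dimension, codes can be replaced by packings.

\begin{corollary}
\label{cor:packing}
Fix $K$, the channels and the weights, and let $\varepsilon\to\infty$. The matrix $\Sigma_0$ may vary with $\varepsilon$, provided that its smallest eigenvalue $\sigma_0^2$ stays bounded away from zero. Put $r=2\sqrt{\varepsilon/K}$.
\begin{enumerate}
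\item The minimum satisfies
\begin{equation}
\label{eq:packing}
\delta^\dagger(\varepsilon)\sim(\det\Sigma_0)^{1/K}\,e^{-1-2\varepsilon/K}\,\Tp(r)^{-2/K}.
\end{equation}
\item Let $\nu$ be the largest asymptotic number of points per unit volume of a $1$-packing. If $\sigma_0^2/\varepsilon\to\infty$, then
\begin{equation}
\label{eq:flat}
\delta^\dagger(\varepsilon)\sim\frac{2\varepsilon}{\pi eK}\,\nu^{-2/K}e^{-2\varepsilon/K}.
\end{equation}
\item Minimizers of \eqref{eq:problem} exist, and each of them is within $o(1)$ in total variation of a mixture
\[
\frac1{\theta(\cU)}\sum_{u\in\cU}e^{-\|u\|_0^2/2}\,\cN\bigl(a_u,\delta^\dagger(\varepsilon)I\bigr).
\]
Here $\cU$ is a $(1-o(1))r$-packing with $\theta(\cU)\sim\Tp(r)$, and $\sup_u\|a_u-u\|\to0$.
\end{enumerate}
\end{corollary}

Whether a Gaussian input is \emph{exactly} optimal depends on
\[
\gamma\coloneqq\max_{\|u\|_0=1}\ \min_{j}\ \|u\|_j^2 .
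\]
This is the largest signal-to-noise ratio (SNR) that a single beam can deliver to all channels at once, that is, the value of the max--min multicast beamforming problem \cite{SDL}.

\begin{theorem}
\label{thm:gauss}
Fix all parameters except $\varepsilon$.
\begin{enumerate}
\item If $\gamma<1$, then for all sufficiently large $\varepsilon$ the problem \eqref{eq:problem} has a unique minimizer. It is Gaussian and solves \eqref{eq:gauss}.
\item If $\gamma>1$, then for all sufficiently large $\varepsilon$ no Gaussian input is a minimizer. More generally, at any radius, $\cN_C$ is not a minimizer if some $u$ satisfies
\begin{equation}
\label{eq:outlier}
u^\T(C+\Sigma_j)^{-1}u>\|u\|_0^2\qquad\text{for all } j .
\end{equation}
\end{enumerate}
\end{theorem}

For every fixed $\varepsilon>0$, the best Gaussian input satisfies \eqref{eq:outlier} once $\Sigma_0$ is a large enough multiple of $I$. Indeed, by \eqref{eq:gauss}, the eigenvalues of $\Sigma_0^{-1}C$ lie in $(0,1]$ and stay away from zero, and the smallest one stays away from one. The lower bound of \cite{SSP,TSP,Source} therefore fails at high SNR for every radius.

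A computable replacement is obtained by giving the code its own covariance $B$. Let $I_j\coloneqq\frac12\log\det\bigl(I+B(C+\Sigma_j)^{-1}\bigr)$ and
\begin{equation}
\label{eq:program}
V(\delta)\coloneqq\min_{B\succeq0,\;C\succ0}\Bigl\{\KL{\cN_C}{P_0}+\tfrac12\tr(\Sigma_0^{-1}B)-\min_jI_j\ :\ m(\cN_C)\le\delta\Bigr\}.
\end{equation}

\begin{theorem}
\label{thm:block}
Let $0<\delta\le\lmin\sigma^2/4$ and $\omega\coloneqq\log(\kappa K\sigma^2/\delta)$. Then, with a universal constant $c$,
\begin{equation}
\label{eq:block}
\varepsilon^\dagger(\delta)\ge V(\delta)\qquad\text{and}\qquad
\varepsilon^\dagger\bigl((1+1/K)\delta\bigr)\le V(\delta)+c\bigl(\sqrt{K\omega}+\omega\bigr).
\end{equation}
Moreover, if $\varepsilon_n^\dagger$ refers to blocks of length $n$, in which $\Sigma_0,\dots,\Sigma_J$ are replaced by $I_{n\times n}\otimes\Sigma_0,\dots,I_{n\times n}\otimes\Sigma_J$, then $\varepsilon_n^\dagger(\delta)/n\to V(\delta)$.
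\end{theorem}

\subsection{Auxiliary results}

The first lemma uses the Gaussian isoperimetric inequality \cite{Borell}: if a Borel set has standard Gaussian measure at least $1-Q(r)$, then its $t$-neighborhood has measure at least $1-Q(r+t)$. Its application to decoding regions goes back to \cite{TZ}.

\begin{lemma}
\label{lem:codes}
For a finite code in nonsingular Gaussian noise, the smallest maximal error probability is attained by a deterministic decoder with convex regions. For $r>0$ and $t\ge1$,
\begin{equation}
\label{eq:scaling}
t^{-K}\Theta(r)\le\Theta(tr)\le\Theta(r),\qquad t^{-K}\Tp(r)\le\Tp(tr)\le\Tp(r),
\end{equation}
and
\begin{equation}
\label{eq:sandwich}
\Theta(r)\le\Tp(r)\le\bigl(1+\sqrt{2K}/r\bigr)^K\Theta(r).
\end{equation}
\end{lemma}

\begin{proof}
With finitely many hypotheses, a minimax decoder exists and is Bayes for some prior \cite[Ch.~2]{Ferguson}. Ties occur only on hyperplanes, so it agrees almost everywhere with a maximum a posteriori decoder, whose regions are convex.

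Let $\cU$ be finite and $r$-reliable. Center a closed decoding region $\cA$ at its codeword and whiten the noise. Every half-space containing $\cA$ has measure at least $1-Q(r)$, so $\cA$ contains the centered ball of radius $r$. By convexity, $t\cA=\cA+(t-1)\cA$ contains the $(t-1)r$-neighborhood of $\cA$, and thus has measure at least $1-Q(tr)$. Hence $t\cU+z$ is $tr$-reliable for every $z$. If $z\sim\cN(0,(t^2-1)\Sigma_0)$, a Gaussian integral gives
\begin{equation}
\label{eq:dilate}
E\,\theta(t\cU+z)=t^{-K}\theta(\cU).
\end{equation}
This proves \eqref{eq:scaling} for $\Theta$, and the same average proves it for $\Tp$.

Two codewords $u,u'$ force a maximal error probability of at least $Q(\|u-u'\|_j/2)$, so an $r$-reliable set is an $r$-packing. Conversely, the ball of radius $\sqrt{2K}$ has measure at least $1/2$. By isoperimetry, an $(r+\sqrt{2K})$-packing is $r$-reliable. Now \eqref{eq:sandwich} follows from \eqref{eq:scaling}.
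\end{proof}

The next lemma turns codes into input distributions.

\begin{lemma}
\label{lem:prior}
Let $0\prec C\preceq\Sigma_0$, $0<\eta\le1/4$ and $\tilde\eta\coloneqq\eta\log(2/\eta)$. Suppose that a finite code $\cU$ has maximal error probability at most $\eta$ for each noise covariance $C+\Sigma_j$. Then some input $P$ satisfies
\[
\KL{P}{P_0}\le\KL{\cN_C}{P_0}-\log\theta(\cU)+8K\tilde\eta,\qquad
m(P)\le\frac{m(\cN_C)+32\kappa\sigma^2\tilde\eta}{1-2\eta}.
\]
\end{lemma}

\begin{proof}
A centered Gaussian vector $\xi$ with $E\|\xi\|^2\le\tau$ satisfies $E\,e^{\|\xi\|^2/(4\tau)}\le\sqrt2$. By Markov's and Jensen's inequalities,
\begin{equation}
\label{eq:tails}
\Pr\bigl[\|\xi\|^2>4\tau\log(2/\eta)\bigr]\le\eta,\qquad E\bigl[\|\xi\|^2\mathbf 1_{\mathcal B}\bigr]\le8\tau\tilde\eta\quad\text{if }\Pr[\mathcal B]\le2\eta .
\end{equation}

Let $U$ take the value $u\in\cU$ with probability $w_u=e^{-\|u\|_0^2/2}/\theta(\cU)$, and let $Z\sim\cN_C$ be independent of $U$. A decoder can add noise, so the code also has error probability at most $\eta$ for the noise $Z$. Let $\cA_u$ be disjoint decoding regions for this noise. The event $\mathcal E=\{U+Z\in\cA_U,\ U-Z\in\cA_U\}$ has probability at least $1-2\eta$. Let $P$ be the distribution of $U+Z$ given $\mathcal E$. Because the regions are disjoint, its density at $u+z\in\cA_u$ is $w_u$ times the density of $Z$ at $z$, divided by $\Pr[\mathcal E]$, whenever it is nonzero. By symmetry, $E[U^\T\Sigma_0^{-1}Z\,|\,\mathcal E]=0$. Therefore
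\[
\KL{P}{P_0}=\tfrac12\log\det(\Sigma_0C^{-1})+\tfrac12E\bigl[\|Z\|_0^2-Z^\T C^{-1}Z\,\big|\,\mathcal E\bigr]-\log\theta(\cU)-\log\Pr[\mathcal E].
\]
Here $E[\|Z\|_0^2\,|\,\mathcal E]\le\tr(\Sigma_0^{-1}C)+4K\eta$, and $E[Z^\T C^{-1}Z\,|\,\mathcal E]\ge K-8K\tilde\eta$ by \eqref{eq:tails}. Also $-\log\Pr[\mathcal E]\le4\eta$ and $2\eta\le\tilde\eta$. The first claim follows.

For the second claim, consider the unconditioned input $U+Z$ and put $\tau=K\kappa\sigma^2$. Decode $\hat U$ from $Y_j$. Let $\hat N=W_j(Y_j-\hat U)$ if the squared norm of this vector is at most $4\tau\log(2/\eta)$, and let $\hat N=0$ otherwise. The estimate $Y_j-\hat N$ has error $N_j-\hat N$. Outside an event of probability at most $2\eta$, $\hat N$ equals $W_j(Z+N_j)=E[N_j|Z+N_j]$, which contributes at most $\tr M_j$. By \eqref{eq:tails}, the exceptional event contributes at most $32\tau\tilde\eta$. Conditioning on $\mathcal E$ leaves $N_j$ independent of the input and increases the mean-squared error by a factor of at most $1/(1-2\eta)$.
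\end{proof}

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item The functional $m$ is weakly lower semicontinuous. Hence \eqref{eq:problem} has a minimizer, and so does $\KL{\cdot}{P_0}+a\,m$ for every $a\ge0$.
\item Let $Y=X+N$ with independent $N\sim\cN(0,\Sigma)$, let $X'$ be an independent copy of $X$, and put $\chi=E\exp\bigl((X-X')^\T\Sigma^{-1}(X-X')\bigr)-1$. Then $\Cov(E[g(X)|Y])\preceq\chi\Cov(g(X))$ for every square-integrable vector function $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\phi_j$ is the density of $N_j$, then
\[
\mmse_j(P)=\int\frac{\iint\|x-x'\|^2\phi_j(y-x)\phi_j(y-x')\,dP(x)\,dP(x')}{2\int\phi_j(y-x)\,dP(x)}\,dy .
\]
For each $y$, the integrand is weakly continuous in $P$. Fatou's lemma and the weak compactness of KL balls give the first claim.

For scalar $g$, the Cauchy--Schwarz inequality gives the second claim with $E\,\chi^2(P_{Y|X}\Vert P_Y)$ in place of $\chi$. By convexity, this is at most $E\,\chi^2(\cN(X,\Sigma)\Vert\cN(X',\Sigma))=\chi$. The vector case follows by taking projections.
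\end{proof}

The last lemma compares an input $P$ with a Gaussian input $\cN_C$. Assume $\KL{P}{P_0}<\infty$, so that second moments are finite. Put $S=E[XX^\T]$, $\bar v=C^{-1}E[X]$ and $d=2\KL{P}{\cN_C}$. For a channel $Y=X+N$ with noise covariance $\Sigma$, define
\[
M_\Sigma=(C^{-1}+\Sigma^{-1})^{-1},\quad v_\Sigma=E[C^{-1}X-\Sigma^{-1}N\,|\,Y],\quad G_\Sigma=E[v_\Sigma v_\Sigma^\T],\quad d_\Sigma=2\KL{P_Y}{\cN_{C+\Sigma}} .
\]
The index $j$ stands for $\Sigma_j$. For $\alpha\ge0$, let
\[
L(P)=2\KL{P}{P_0}+\alpha Km(P),\qquad A_j=\alpha\lambda_jM_j^2,\qquad \Gamma=\Sigma_0^{-1}-C^{-1}+\alpha\sum_j\lambda_jW_j^\T W_j .
\]
The first part of the lemma is a form of the classical score identity \cite{Blachman} and of the reverse logarithmic Sobolev inequality \cite{BGL}.

\begin{lemma}
\label{lem:score}
Let $0\prec\Sigma'\preceq\Sigma$, and realize $Y$ as $Y'=X+N'$ plus independent Gaussian noise. Then $v_\Sigma=E[v_{\Sigma'}|Y]$, $E[v_\Sigma]=\bar v$, $G_\Sigma\preceq G_{\Sigma'}$, and
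\begin{equation}
\label{eq:rlsi}
d_{\Sigma'}-d_\Sigma\ge\tr\bigl((M_\Sigma-M_{\Sigma'})G_\Sigma\bigr),\qquad d-d_\Sigma\ge\tr(M_\Sigma G_\Sigma),\qquad d_\Sigma\ge\bar v^\T(C-M_\Sigma)\bar v .
\end{equation}
Moreover,
\begin{equation}
\label{eq:identity}
L(P)-L(\cN_C)=d-\sum_j\tr(A_jG_j)+\tr\bigl(\Gamma(S-C)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
The first three claims follow from $E[(\Sigma')^{-1}N'\,|\,X,Y]=\Sigma^{-1}N$. The linear estimate $\hat X_\Sigma=M_\Sigma\Sigma^{-1}Y$ satisfies
\begin{equation}
\label{eq:regret}
E[X|Y]-\hat X_\Sigma=M_\Sigma v_\Sigma .
\end{equation}
Let $\xi=\hat X_{\Sigma'}-\hat X_\Sigma$. Under the input $\cN_C$, it is centered Gaussian, independent of $Y$, with covariance $M_\Sigma-M_{\Sigma'}$. Under $P$, \eqref{eq:regret} gives $E[\xi|Y]=(M_\Sigma-M_{\Sigma'})v_\Sigma$. By the chain rule, $d_{\Sigma'}-d_\Sigma$ is twice the average divergence between the two conditional distributions of $Y'$ given $Y$. The Donsker--Varadhan inequality, applied conditionally on $Y$ to the function $v_\Sigma^\T\xi$, gives the first inequality in \eqref{eq:rlsi}. The second follows in the same way with $\xi=X-\hat X_\Sigma$. The third follows from the test function $\bar v^\T\hat X_\Sigma$.

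Finally, \eqref{eq:regret} and orthogonality give
\[
\mmse_j(P)=\tr M_j+\tr\bigl(W_j^\T W_j(S-C)\bigr)-\tr(M_j^2G_j),
\]
while $2\KL{P}{P_0}=2\KL{\cN_C}{P_0}+d+\tr\bigl((\Sigma_0^{-1}-C^{-1})(S-C)\bigr)$. This proves \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:value}}

In this proof, implied constants are universal, and $\Delta\coloneqq K\log(\kappa\ell)/\ell$. Since $Q^{-1}(\eta)^2=2\log(1/\eta)+O(\log\log(1/\eta))$, Lemma~\ref{lem:codes} shows that
\begin{equation}
\label{eq:stable}
\log\Theta\bigl(Q^{-1}(\eta)\bigr)=\log\Theta\bigl(\sqrt{2\ell}\bigr)+O(\Delta)\qquad\text{for}\quad\eta=e^{-\ell}(\kappa\ell^3)^{\pm1}.
\end{equation}

\emph{A greedy construction.} Let $\cG\subset\mathbb{R}^K$ be closed and $\rho>0$. Choose a point of $\cG$ with smallest norm $\|\cdot\|_0$, remove the open Euclidean ball of radius $\rho$ around it, and repeat. The chosen points form a set $\cU$ with mutual distances at least $\rho$. Bounded sets contain only finitely many of them, so every $x\in\cG$ is eventually removed, say by the point $U(x)$. Then
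\begin{equation}
\label{eq:greedy}
\|x-U(x)\|<\rho,\qquad\|U(x)\|_0\le\|x\|_0 .
\end{equation}

First take $\cG=\mathbb{R}^K$ and $\rho^2=32K\kappa\sigma^2$. Nearest-neighbor decoding fails with probability at most $4\tr\Sigma_j/\rho^2\le1/8<Q(1)$, so $\cU$ is $1$-reliable. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/K)^{K/2}$. Hence, by \eqref{eq:greedy},
\[
\det(2\pi\Sigma_0)^{1/2}=\int e^{-\|x\|_0^2/2}\,dx\le\Theta(1)\,(64\pi e\kappa\sigma^2)^{K/2}.
\]
Together with \eqref{eq:scaling}, this gives
\begin{equation}
\label{eq:apriori}
F(\delta)\le\tfrac K2\bigl(\ell+\log(64\kappa\ell)\bigr)\le K\ell .
\end{equation}

\emph{Converse.} Let $m(P)\le\delta$ and $\KL{P}{P_0}<\infty$. For the estimators $f_j(y)=E[X|Y_j=y]$, define the risks
\begin{equation}
\label{eq:risk}
R_j(x)=E\|f_j(x+N_j)-x\|^2,\qquad R=\sum_j\lambda_jR_j .
\end{equation}
They are lower semicontinuous by Fatou's lemma, and $E_P[R]\le K\delta$. The set $\cG=\{R\le\ell^2K\delta\}$ is therefore closed, and $q=P(\cG)\ge1-\ell^{-2}$. Apply the greedy construction to $\cG$ with
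\[
\eta=\kappa\ell^3e^{-\ell},\qquad\rho^2=\frac{4\ell^2K\delta}{\lmin\eta}\le\frac{4K\sigma^2}{\ell}.
\]
If $u\in\cU$ is sent, the codeword nearest to $f_j(Y_j)$ differs from $u$ with probability at most $4R_j(u)/\rho^2\le\eta$. Thus $\cU$ is $Q^{-1}(\eta)$-reliable.

Now let $X$ have the conditional distribution $P_\cG=P(\cdot\,|\,\cG)$, and put $U=U(X)$. Gibbs' inequality and \eqref{eq:greedy} give
\[
H(U)\le\log\theta(\cU)+\tfrac12E\|X\|_0^2,\qquad I(X;Y_j|U)\le\tfrac12E\|X-U\|_j^2\le2K/\ell .
\]
By the maximum entropy property of the Gaussian distribution, $h(X|Y_j)\le\frac K2\log(2\pi e\,E[R_j(X)]/K)$. Insert these bounds into
\[
h(X)\le H(U)+I(X;Y_j|U)+h(X|Y_j)
\]
and average over $j$ with the weights $\lambda_j$. Conditioning on a sublevel set of $R$ does not increase its mean, so $E[R(X)]\le K\delta$. By concavity of the logarithm and \eqref{eq:stable},
\[
\KL{P_\cG}{P_0}\ge\tfrac12\log\det\frac{\Sigma_0}{e\delta}-\log\theta(\cU)-\frac{2K}{\ell}\ge F(\delta)-O(\Delta).
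\]
Splitting $P$ along $\cG$ yields
\begin{equation}
\label{eq:split}
\KL{P}{P_0}\ge q\,\KL{P_\cG}{P_0}-h_{\mathrm b}(q).
\end{equation}
By \eqref{eq:apriori} and $1-q\le\ell^{-2}$, the right-hand side is at least $F(\delta)-O(\Delta)$.

\emph{Achievability.} Let $\eta=e^{-\ell}/(\kappa\ell^3)$, $C=(1-1/\ell)\delta I$ and $t^2=1+e^{-\ell}$. Take a finite $Q^{-1}(\eta)$-reliable code whose weight is within a factor $e^{1/\ell}$ of the supremum. Dilate it by $t$ and translate it as in \eqref{eq:dilate}. The new code $\cU$ has error probability at most $\eta$ for the noise covariance $t^2\Sigma_j$, and hence for $C+\Sigma_j\preceq t^2\Sigma_j$. By \eqref{eq:stable}, $\log\theta(\cU)\ge\log\Theta(\sqrt{2\ell})-O(\Delta)$. Furthermore,
\[
\KL{\cN_C}{P_0}=\tfrac12\log\det\frac{\Sigma_0}{e\delta}+O(K/\ell),\qquad m(\cN_C)\le(1-1/\ell)\delta,\qquad\kappa\sigma^2\tilde\eta=O(\delta/\ell^2).
\]
Lemma~\ref{lem:prior} provides an input with $m(P)\le\delta$ and $\KL{P}{P_0}\le F(\delta)+O(\Delta)$. \qed

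\subsection{Proof of Corollary~\ref{cor:packing}}

Constants may now depend on the fixed parameters. The Euclidean balls of radius $\sigma$ around the points of a $1$-packing are disjoint. By Jensen's inequality, the average of $e^{-\|x\|_0^2/2}$ over such a ball is at least $e^{-1/2}$ times its value at the center. Hence $\Tp(1)=O((\det\Sigma_0)^{1/2})$. Together with \eqref{eq:sandwich} and \eqref{eq:apriori}, this gives $F(\delta)=K\ell/2+O(\log\ell)$, uniformly in $\Sigma_0$.

Put $\delta=\delta^\dagger(\varepsilon)$. By Theorem~\ref{thm:value}, $\delta$ is positive and tends to zero. One has $\varepsilon^\dagger(\delta')\le\varepsilon$ for $\delta'>\delta$ and $\varepsilon^\dagger(\delta')\ge\varepsilon$ for $\delta'<\delta$. Since $F$ is continuous by \eqref{eq:scaling}, it follows that $\varepsilon=F(\delta)+o(1)$, and so $\sqrt{2\ell}\sim r$. Lemma~\ref{lem:codes} gives $\Theta(\sqrt{2\ell})\sim\Tp(r)$, which proves \eqref{eq:packing}.

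For \eqref{eq:flat}, it suffices to show that $\Tp(r)\sim\nu r^{-K}\det(2\pi\Sigma_0)^{1/2}$ when $r/\sigma_0\to0$. Let $n(b)$ be the largest size of a $1$-packing in a cube of side $b$, so that $n(b)/b^K\to\nu$. Tile the space by cubes of side $br$. Each contains at most $n(b)$ points of an $r$-packing, and its $\|\cdot\|_0$-diameter tends to zero. A Riemann sum then gives the upper bound, after letting $b\to\infty$. For the lower bound, repeat an optimal configuration periodically with period $(b+O(1))r$, and average $\theta$ over all translations.

For the last claim, let $P$ be a minimizer (Lemma~\ref{lem:basic}), and keep the notation of the converse. By \eqref{eq:split}, $\KL{P_\cG}{P_0}\le F(\delta)+o(1)$. Let $a_u=E[X|U=u]$, with $a_u=u$ if $u$ has probability zero. Then $\|a_u-u\|\le\rho\to0$. Applied conditionally on $U$, Lemma~\ref{lem:basic} holds with $\chi\le e^{4\rho^2/\sigma^2}-1=o(1)$. Therefore
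\[
(1-\chi)\,E\|X-a_U\|^2\le\sum_j\lambda_jE\bigl\|X-E[X|Y_j,U]\bigr\|^2\le K\delta .
\]
Let $\Pi$ be the joint distribution under which $U=u$ has probability $e^{-\|u\|_0^2/2}/\theta(\cU)$ and $X\sim\cN(a_u,\delta I)$ given $U=u$. From $h(X)=H(U)+h(X|U)$ and \eqref{eq:greedy},
\[
\KL{P_{U,X}}{\Pi}\le\KL{P_\cG}{P_0}-\tfrac12\log\det\frac{\Sigma_0}{\delta}+\log\theta(\cU)+\frac{E\|X-a_U\|^2}{2\delta}\le\log\frac{\theta(\cU)}{\Tp(r)}+o(1).
\]
The set $\cU$ is a $(1-o(1))r$-packing, so $\theta(\cU)\le(1+o(1))\Tp(r)$. Both sides of the last display therefore tend to zero. The claim follows from Pinsker's inequality and $P(\cG)\to1$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $\cN_C$ be a best Gaussian input, with multiplier $\alpha$. As $\varepsilon\to\infty$, $m(\cN_C)\to0$. Hence $C\to0$ and $W_j\to I$, and \eqref{eq:gauss} gives $\alpha\to\infty$ and $\alpha C\to I$.

\emph{The case $\gamma<1$.} It suffices to show that $\cN_C$ is the only minimizer of $L$ when $\varepsilon$ is large. Below, all constants are positive and independent of $\alpha$.

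Let $P$ minimize $L$ (Lemma~\ref{lem:basic}), and define $f_j$ and $R$ as in \eqref{eq:risk}. For every $P'$, $L(P')\le2\KL{P'}{P_0}+\alpha E_{P'}[R]$, with equality at $P'=P$. So $P$ also minimizes the right-hand side. By the Gibbs variational principle, its density is
\begin{equation}
\label{eq:gibbs}
p=p_0\,e^{-\alpha R/2}/\zeta,\qquad\text{with}\quad L(P)=-2\log\zeta,
\end{equation}
where $p_0$ is the density of $P_0$. Comparison with the zero estimators gives $\zeta\ge E_{P_0}e^{-\alpha\|X\|^2/2}\ge c_1\alpha^{-K/2}$. The aim is to show that $P$ has only one cluster.

\emph{Step 1: tails.} Integrate $\|f_j(y)-x\|^2+\|f_j(y)-x'\|^2\ge\frac12\|x-x'\|^2$ against the smaller of the two output densities. This gives
\[
R(x)+R(x')\ge\|x-x'\|^2\,Q\bigl(\|x-x'\|/(2\sigma)\bigr).
\]
Consequently, if $x_0$ minimizes $R$ on a closed ball of radius $b$, then
\begin{equation}
\label{eq:local}
R(x)\ge\tfrac12Q(b/\sigma)\,\|x-x_0\|^2\qquad\text{on that ball}.
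\end{equation}
By \eqref{eq:gibbs} and the bound on $\zeta$, every unit ball $\mathcal B$ satisfies $P(\mathcal B)\le c_2\max_{\mathcal B}p_0$. Fix $a,\tau\in(0,1)$ with $a\tau^2>\gamma$. Summing over a lattice covering by unit balls, and then using Jensen's inequality, yields
\begin{equation}
\label{eq:mgf}
E\,e^{a\|f_j(Y_j)\|_0^2/2}\le E\,e^{a\|X\|_0^2/2}\le c_3 .
\end{equation}

\emph{Step 2: distant points have large risk.} Suppose that $R(x)\le\frac12\lmin\sigma^2(1-\tau)^2\|x\|_0^2$. Choose $j$ with $\|x\|_j^2\le\gamma\|x\|_0^2$, and let $\cA=\{y:\|f_j(y)\|_0\ge\tau\|x\|_0\}$. By Markov's inequality, $\Pr[x+N_j\in\cA]\ge1/2$. By the Neyman--Pearson lemma, $\Pr[x'+N_j\in\cA]\ge Q(\|x-x'\|_j)$ for every $x'$. By \eqref{eq:mgf}, $\Pr[\|X\|_j\le c_4]\ge1/2$, and hence
\[
\tfrac12Q\bigl(\sqrt\gamma\,\|x\|_0+c_4\bigr)\le\Pr[Y_j\in\cA]\le c_3\,e^{-a\tau^2\|x\|_0^2/2}.
\]
Since $a\tau^2>\gamma$, this confines $x$ to a centered ball that does not depend on $\alpha$. Outside this ball, $R$ exceeds a constant multiple of $\|x\|^2$. Inside it, \eqref{eq:local} applies. Thus $R(x)\ge2c_5\|x-x_0\|^2$ on all of $\mathbb{R}^K$ for some $x_0$, and
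\begin{equation}
\label{eq:subgauss}
p(x)\le c_6\,\alpha^{K/2}e^{-c_5\alpha\|x-x_0\|^2}.
\end{equation}

\emph{Step 3: a single cluster is Gaussian.} For large $\varepsilon$, $C\preceq\Sigma_j/2$. Consider the channel $Y'$ with noise covariance $\Sigma'=C$, for which $M_{\Sigma'}=C/2$, and let $\Lambda=\Cov(v_{\Sigma'})$. The last two inequalities in \eqref{eq:rlsi} give
\[
d\ge\bar v^\T C\bar v+\tfrac12\tr(C\Lambda).
\]
Apply Lemma~\ref{lem:basic} to the channel from $Y'$ to $Y_j$. By \eqref{eq:subgauss} and $\alpha C\to I$, its constant $\chi$ tends to zero. So, for large $\varepsilon$, Lemma~\ref{lem:score} gives $G_j\preceq\bar v\bar v^\T+\Lambda/4$. By \eqref{eq:gauss}, $\Gamma=0$ and $\sum_jA_j=C-C\Sigma_0^{-1}C$. Hence \eqref{eq:identity} gives
\[
0\ge L(P)-L(\cN_C)=d-\sum_j\tr(A_jG_j)\ge\|C\bar v\|_0^2+\tfrac14\tr(C\Lambda).
\]
It follows that $\bar v=0$ and $\Lambda=0$. Then all $G_j$ vanish, so $d=0$ and $P=\cN_C$.

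\emph{The case $\gamma>1$.} Since $C\to0$, \eqref{eq:outlier} holds for large $\varepsilon$. It remains to improve on any feasible $\cN_C$ that satisfies \eqref{eq:outlier}. This is done with a rare, distant cluster, as in on--off signaling \cite{Verdu}.

Put $b_j=u^\T(C+\Sigma_j)^{-1}u$ and fix $b$ with $\|u\|_0^2<b<\min_jb_j$. Let $t\to\infty$, $q=e^{-bt^2/2}$ and $C'=(1-\beta qt^2)C$, where $\beta>0$ is a small constant. Let $P$ be the distribution of $X=U+Z$. Here $Z\sim\cN_{C'}$, and independently $U=tu$ with probability $q$ and $U=0$ otherwise.

To detect $U$, add noise to $Y_j$ so that the total noise covariance is $C+\Sigma_j$. Then compare $u^\T(C+\Sigma_j)^{-1}y$ with $\tau_jt$, where $\sqrt{b\,b_j}<\tau_j<b_j$. The false alarm probability is at most $e^{-\tau_j^2t^2/(2b_j)}=o(q)$, and the miss probability tends to zero. The decision $\hat U$ is therefore wrong with probability $o(q)$.

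Let $W_j'$ and $M_j'$ correspond to $C'$. The vector $N_j-W_j'(Z+N_j)$ is independent of $(U,\hat U)$, so the estimate $Y_j-W_j'(Y_j-\hat U)$ has mean-squared error $\tr M_j'+o(qt^2)$. Since $\tr M_j-\tr M_j'$ is of exact order $\beta qt^2$, it follows that $m(P)<m(\cN_C)$ for large $t$. By Fano's inequality, $I(U;X)\ge h_{\mathrm b}(q)-h_{\mathrm b}(o(q))\ge(1-o(1))\,qbt^2/2$. Thus
\[
\KL{P}{P_0}=\KL{\cN_{C'}}{P_0}+\tfrac12qt^2\|u\|_0^2-I(U;X)\le\varepsilon-\tfrac12qt^2\bigl(b-\|u\|_0^2-O(\beta)-o(1)\bigr),
\]
which is less than $\varepsilon$ if $\beta$ is small and $t$ is large. \qed

\subsection{Proof of Theorem~\ref{thm:block}}

The objective in \eqref{eq:program} is coercive, since $I_j\le\frac12\log\det(I+B/\sigma^2)$. Let $(B,C)$ be a minimizer. Replace $\min_jI_j$ by a variable that is constrained to be at most every $I_j$. Increasing $B$ while decreasing $C$ and this variable is a strictly feasible direction, so the Karush--Kuhn--Tucker conditions hold. They provide $\alpha\ge0$, which vanishes unless $m(\cN_C)=\delta$, and a probability vector $\mu$ supported on the indices that minimize $I_j$, such that
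\begin{gather}
\Psi\coloneqq\Sigma_0^{-1}-\sum_j\mu_j(B+C+\Sigma_j)^{-1}\succeq0,\qquad\Psi B=0,\label{eq:kktB}\\
\Gamma=\sum_j\mu_j\bigl[(B+C+\Sigma_j)^{-1}-(C+\Sigma_j)^{-1}\bigr].\label{eq:kktC}
\end{gather}
Multiplying \eqref{eq:kktC} by $C$ on both sides and rearranging gives
\begin{equation}
\label{eq:balance}
\sum_jA_j+C\Psi C=\bar M\coloneqq\sum_j\mu_jM_j .
\end{equation}

\emph{The multiplier is large.} Let the index $*$ refer to the enhanced channel with noise covariance $\sigma^2I$, so that $M_*\preceq M_j$ for all $j$. Put $\beta=\delta/(\lmin\sigma^2)\le1/4$. Then $\tr\bar M\le K\beta\sigma^2$, and \eqref{eq:balance} gives
\[
K\le\tr(M_*^{-1}\bar M)=\sum_j\tr(C^{-1}A_j)+\tr(\Psi C)+\tr\bar M/\sigma^2 .
\]
The first term on the right is at most $\alpha K\delta$, because $C^{-1}\preceq M_j^{-1}$. The second is at most $(\tr\Psi\cdot\tr C\Psi C)^{1/2}\le K\sqrt\beta$, because $\Psi\preceq I/\sigma^2$ and $C\Psi C\preceq\bar M$. The third is at most $K\beta$. Hence $\alpha\delta\ge1-\sqrt\beta-\beta\ge\beta$, that is, $\alpha\lmin\sigma^2\ge1$. In particular, $m(\cN_C)=\delta$.

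\emph{Converse.} Since $M_*\succeq(M_j^{-1}+I/\sigma^2)^{-1}\succeq M_j-M_j^2/\sigma^2$, the bound on $\alpha$ implies
\[
T_j\coloneqq A_j-\mu_j(M_j-M_*)\succeq0 .
\]
By \eqref{eq:balance}, $\sum_jT_j\preceq M_*$. For any $P$ with finite divergence, Lemma~\ref{lem:score} now gives $\tr(M_*G_*)\ge\sum_j\tr(T_jG_j)$, and then
\begin{equation}
\label{eq:chain}
d\ge\tr(M_*G_*)+\sum_j\mu_j\bigl[\tr\bigl((M_j-M_*)G_j\bigr)+d_j\bigr]\ge\sum_j\tr(A_jG_j)+\sum_j\mu_jd_j .
\end{equation}
The divergence of $P_{Y_j}$ from $\cN_{B+C+\Sigma_j}$ is nonnegative, which means that
\[
d_j\ge\tr\Bigl(\bigl[(C+\Sigma_j)^{-1}-(B+C+\Sigma_j)^{-1}\bigr](S-C)\Bigr)+\tr\bigl(B(B+C+\Sigma_j)^{-1}\bigr)-2I_j .
\]
By \eqref{eq:kktB} and \eqref{eq:kktC}, it follows that
\[
\sum_j\mu_jd_j\ge-\tr\bigl(\Gamma(S-C)\bigr)+\tr(\Sigma_0^{-1}B)-2\min_jI_j .
\]
Combining this with \eqref{eq:identity} and \eqref{eq:chain} gives $L(P)\ge2V(\delta)+\alpha K\delta$. Thus $m(P)\le\delta$ implies $\KL{P}{P_0}\ge V(\delta)$.

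\emph{Achievability.} Since $\Gamma\preceq0$, one has $C\preceq\Sigma_0$. By \eqref{eq:kktB}, $B\Sigma_0^{-1}B\preceq B$, so $B\preceq\Sigma_0$ as well. Put
\[
\eta=\bigl(\delta/(256\kappa K\sigma^2)\bigr)^2,\qquad\omega'=\log(8J/\eta)=O(\omega),\qquad\tau=2\sqrt{K\omega'}+4\omega',\qquad I_{\min}=\min_jI_j .
\]
Consider the channel with input distribution $\cN(0,B)$ and noise covariance $C+\Sigma_j$. In canonical coordinates, its information density is distributed as $I_j+\sum_{k=1}^K\rho_k\xi_k\xi_k'$, where $0\le\rho_k<1$ and the $\xi_k,\xi_k'$ are independent standard Gaussians. For $|t|\le1/2$, the sum has moment generating function $\prod_k(1-t^2\rho_k^2)^{-1/2}\le e^{Kt^2}$. By Chernoff's bound, the information density is at most $I_j-\tau$ with probability at most $e^{-\omega'}$.

Draw $\lceil e^{I_{\min}-2\tau}\rceil$ codewords independently from $\cN(0,B)$. On each channel, decode to the unique codeword whose information density exceeds $I_{\min}-\tau$. The expected error probability of a codeword is at most $e^{-\omega'}+e^{-\tau}\le2e^{-\omega'}$ per channel. So its error probabilities sum to more than $\eta$ with probability at most $1/4$. Since $B\preceq\Sigma_0$, Chebyshev's inequality shows that $\|u\|_0^2>\tr(\Sigma_0^{-1}B)+\sqrt{8K}$ also has probability at most $1/4$. In some realization, at least half of the codewords avoid both events. They form a code with
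\[
\log\theta(\cU)\ge I_{\min}-\tfrac12\tr(\Sigma_0^{-1}B)-2\tau-\sqrt{2K}-\log2 .
\]
As $\tilde\eta\le2\sqrt\eta$, Lemma~\ref{lem:prior} gives the second inequality in \eqref{eq:block}.

\emph{Long blocks.} The proofs of both inequalities use only feasibility and the conditions on the multipliers. These carry over to $I_{n\times n}\otimes B$ and $I_{n\times n}\otimes C$, with the same $\sigma$ and $\kappa$. Hence $\varepsilon_n^\dagger(\delta)\ge nV(\delta)$, and $\limsup_n\varepsilon_n^\dagger(\delta)/n\le V(\delta')$ for every $\delta'<\delta$. Shrinking $C$ slightly shows that $V(\delta')\to V(\delta)$ as $\delta'\uparrow\delta$. \qed

\section{An application involving distributed estimation}
\label{sec:app}

In this section, $Y_j$ is the measurement of the $j$th sensor, which forms its own estimate of $X$. Two kinds of networks are considered.

\subsection{Sensors with white noise}

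Let $\Sigma_j=s_j^2I$ and $s=\max_js_j$. A $1$-packing is then the set of centers of an ordinary packing of spheres of radius $s$. Let $\Delta_K$ be the optimal sphere packing density and $v_K$ the volume of the unit ball. For $\varepsilon\to\infty$ and $\sigma_0^2/\varepsilon\to\infty$, \eqref{eq:flat} becomes
\begin{equation}
\label{eq:white}
\min_{\KL{P}{P_0}\le\varepsilon}\ \sum_j\lambda_j\mmse_j(P)\sim\frac{2g_K}{\pi e}\,s^2\,\varepsilon\,e^{-2\varepsilon/K},\qquad g_K\coloneqq\Bigl(\frac{v_K}{\Delta_K}\Bigr)^{2/K}.
\end{equation}
The limit depends only on the noisiest sensor and not on the weights. The known optimal packings \cite{CS,Hales,Viazovska,CKMRV} give the following values.
\begin{center}
\begin{tabular}{c|ccccc}
$K$ & 1 & 2 & 3 & 8 & 24\\ \hline
packing & $\mathbb{Z}$ & hexagonal & face-centered cubic & $E_8$ & Leech\\
$g_K$ & $4$ & $2\sqrt3$ & $2^{5/3}$ & $2$ & $1$
\end{tabular}
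\end{center}
In any other dimension, finding the sharp constant in \eqref{eq:white} is equivalent to finding $\Delta_K$.

Both earlier bounds miss \eqref{eq:white} by unbounded factors. Take $J=1$ and $\Sigma_0=\varepsilon^2I$. The best Gaussian input has MMSE asymptotic to $K\varepsilon^2e^{-1-2\varepsilon/K}$, which is too large by a factor of order $\varepsilon$. The valid bound \cite[Eq.~(71)]{Joint} is asymptotic to $Ks^2e^{-1-2\varepsilon/K}$, which is too small by a factor of order $\varepsilon$.

For $K=1$, the result is explicit at every SNR. Moving the points of an $r$-packing toward the origin turns it into a subset of a translate of $2rs\mathbb{Z}$. By Poisson summation, the translate through the origin has the largest weight. Hence, uniformly for $\sigma_0$ bounded away from zero, \eqref{eq:packing} gives
\[
\delta^\dagger(\varepsilon)\sim\sigma_0^2\,e^{-1-2\varepsilon}\Bigl(\sum_{n\in\mathbb{Z}}e^{-8\varepsilon s^2n^2/\sigma_0^2}\Bigr)^{-2}.
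\]

\subsection{Directional sensors}

Let $K=2$, $J=3$, $\Sigma_0=I$ and $\Sigma_j^{-1}=3e_je_j^\T+I/10$, where $e_1,e_2,e_3$ are unit vectors at angles $0^\circ$, $60^\circ$ and $120^\circ$. Each sensor alone has $\gamma=3.1$. By Theorem~\ref{thm:gauss}, the Gaussian bound for each individual MMSE is false at large radii.

Every line in the plane makes an angle of at least $60^\circ$ with one of the three sensor axes, so the network has $\gamma=3/4+1/10=0.85$. The Gaussian bound on the weighted sum is therefore exact at large radii, for every choice of positive weights. No cluster worth adding to the input can be detected by all three sensors.

For blocks of length two, however, the vector $u=(1,0,0,1)^\T/\sqrt2$ gives $\|u\|_j^2=1.6$ for all $j$, and the Gaussian bound fails again. Its validity thus depends on the block length, and cannot be read off from the limit in Theorem~\ref{thm:block}.

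\section{Concluding remarks}
\label{sec:conclusion}

At high resolution, minimizing a weighted sum of MMSEs over a KL ball has been shown to be a coding problem. It becomes a packing problem in fixed dimension and a matrix program for long blocks. The upper bound of \cite{Source} and its robustness interpretation are not affected. The results above do not settle the boundary case $\gamma=1$, and they do not determine the minimum for general channels at error levels above $\lmin\sigma^2/4$. In that range, codes that only some of the sensors can decode may be needed.

\end{document}
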